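\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}

\title{A square-root law for sampling the Gaussian field of a graph in a streaming setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one pass over the edges of a graph on $n$ vertices, and a summary of $\widetilde\Oo(n\sqrt k)$ bits, are enough to draw $k$ independent samples of its Gaussian field with inverse-polynomial error in total variation. Each sample can also be conditioned on its own labels, drawn from the model and revealed after the pass. The size is optimal up to logarithmic factors for every $k\le n^2$. In contrast, a sparsifier, or any other stored model, needs $\Omega(n^2)$ bits to match the field within a small constant error.
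\end{abstract}

\section{Introduction}

Kelner and Levin \cite{KL} showed how to maintain a spectral sparsifier while reading the edges of a graph once. Their sampling probabilities are computed from earlier samples, and Calandriello, Lazaric and Valko \cite{CLV} and Kyng et al.\ \cite{KPPS} used martingales to control the resulting dependencies. Later work brought the space close to the size of an offline sparsifier \cite{CWXZ} and handled adaptive streams \cite{GKPZZ}.

One purpose of these algorithms is to learn on graphs that do not fit in memory \cite{CLVK}. The model behind graph-based semi-supervised learning is the Gaussian field, whose precision matrix is the Laplacian \cite{ZGL}, and a sparsifier does not preserve this model. An error of $\varepsilon$ in each of $n$ directions makes two Gaussians almost mutually singular unless $\varepsilon=\Oo(n^{-1/2})$. At that accuracy the usual bound of $n/\varepsilon^2$ edges allows the whole graph. It is therefore natural to ask whether inference in the original model is possible at all once most edges have been discarded.

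Existing alternatives to sparsifiers do not answer this. Spectral sketches \cite{ACK,JS}, and their streaming version \cite{Ding}, estimate individual quadratic forms or effective resistances from $\widetilde\Oo(n/\varepsilon)$ bits, but give no guarantee on the joint law of the field. Chen et al.\ \cite{CCDR} obtain high-accuracy samples from stochastic gradients, at a cost that grows with the squared norm of the gradient noise. For gradients built from single edges this is of order $n^2$, even after preconditioning. The guarantee of Zhang and De Sa \cite{ZD} for Poisson minibatching asks for batches quadratic in the energy involved in an update.

In this note we show that near-linear memory is enough, and that the cost of $k$ samples grows only like $\sqrt k$. We also prove a matching lower bound. As far as we know, no $o(n^2)$ bound at inverse-polynomial error was known even for one sample. Any statistic of $k$ samples can then be computed from the same summary. For instance, $k=\Oo(\varepsilon^{-2}\log n)$ samples give all effective resistances within $1\pm\varepsilon$, which recovers the summary size of \cite{Ding}. The closest results in spirit concern other objects. Jin \cite{Jin} simulates $t$ steps of a random walk in one pass and $\widetilde\Oo(n\sqrt t)$ space. Anari, Liu and Vuong \cite{ALV} sample spanning trees by repeatedly drawing small sets of edges.

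The square root comes from regressing each arriving edge on the current sparsifier, accumulating the coefficients, and sampling only the residual. We show that the residuals telescope, although the regression is carried out in a metric that changes along the stream. The other ingredients have earlier sources. The sparsifier is the online row sample of \cite{CMP}, analyzed by freezing as in \cite{CLV}. Projecting new items on a dictionary is familiar from online kernel learning \cite{EMM}. Reducing variance by preserving some linear statistics exactly is the idea behind the sketches of \cite{ACK,JS,LWZ}. Our decoder combines a matrix-splitting sampler \cite{FP} with the Poisson auxiliary variables of \cite{ZD}, and its entropy analysis follows the localization method of \cite{CE}.

\section{Background}

\subsection{Notation}

The graph is connected, has no loops, and has vertices $\{0,1,\dots,n\}$. Its edges $e=1,\dots,m$ arrive in a fixed but arbitrary order, with integer weights $1\le a_e\le a_{\max}$. Parallel edges are allowed, prefixes of the stream need not be connected, and the bounds $m$ and $a_{\max}$ are known. Let $b_e\in\R^n$ be the signed incidence vector of $e$ with coordinate $0$ removed, and put
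\[
E_e=a_eb_eb_e^\T,\qquad L=\sum_eE_e .
\]
Then $\|L\|\le 2ma_{\max}$. Each diagonal entry of $L^{-1}$ is an effective resistance to vertex $0$ and is at most $n$, so $L\succeq I/n^2$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,U'\rangle=\Tr(U^\T U')$. The operator $V\otimes V$ maps $U$ to $\langle V,U\rangle V$. Total variation distance and relative entropy are $\TV$ and $\KL$. The notation $\widetilde\Oo$ hides powers of $\log(ma_{\max}k/\delta)$.

\subsection{Gaussian Fields in the Semi-Streaming Setting}

\begin{definition}\label{def:model}
The Gaussian field of the graph is $N(0,L^{-1})$. In the \emph{labeled model}, $X^\star\in\R^{n\times k}$ has independent columns with this law, and we observe $F=CX^\star+\Xi$. Here $C$ is any fixed matrix with $n$ columns, and $\Xi$ has independent standard Gaussian entries.
\end{definition}

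In semi-supervised learning each row of $C$ is a multiple of the indicator of a labeled vertex, and the multiple sets the label noise, which may be arbitrarily small. The choice $C=0$ means that there are no labels.

Algorithm~\ref{alg:pass} reads the stream without knowing $C$ or $F$. It builds a crude sparsifier $H_e$, which we call the \emph{pilot}. An edge is \emph{light} if its probability $p_e$ of entering the pilot is below one, and the light pilot edges form the \emph{dictionary} $\Dd$. Write $V_e=E_e/p_e$, and for symmetric $U$ let $\|U\|_e^2=\Tr(H_{e-1}^{-1}UH_{e-1}^{-1}U)$. The coefficients and the residual of a light edge are
\begin{equation}\label{eq:ridge}
\alpha_e=\arg\min_\alpha\ \Big\|V_e-\sum_{j\in\Dd,\,j<e}\alpha_jV_j\Big\|_e^2+\frac{\|\alpha\|^2}{K^2},
\qquad R_e=V_e-\sum_{j\in\Dd,\,j<e}\alpha_{e,j}V_j .
\end{equation}
For the other edges we set $R_e=0$. Below, $c_0$ is a sufficiently large absolute constant.

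\begin{algorithm}[ht]
\caption{The pass.}\label{alg:pass}
\begin{algorithmic}[1]
\State Set $\ell=\lceil c_0\ln(2ma_{\max}k/\delta)\rceil$, $K=300\ell\sqrt k$, $H_0=I/(8n^2)$, $\Dd=\emptyset$
\State Open $(\ell+1)^2$ empty multisets of edges, called \emph{batches}
\For{$e=1,\dots,m$}
\State $p_e=\min\{1,K\Tr(H_{e-1}^{-1}E_e)\}$
\If{$p_e<1$}
\State Compute $\alpha_e$ by \eqref{eq:ridge} and add $p_e\alpha_{e,j}$ to $\beta_j$ for each $j\in\Dd$
\State Put an independent $\mathrm{Poisson}(36p_e)$ number of copies of $e$ in each batch
\EndIf
\State Draw $z_e\sim\mathrm{Bernoulli}(p_e)$ and set $H_e=H_{e-1}+z_eV_e$
\State If $z_e=1$, store $e$; if also $p_e<1$, add $e$ to $\Dd$ with $\beta_e=0$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{summary} consists of the pilot edges, the batches and the vector $\beta$. Each edge is stored with its endpoints, weight and position in the stream. This determines $p_e$ and $R_e$ for every stored edge, as well as $H=H_m$ and the matrix $B$ in the identity
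\begin{equation}\label{eq:identity}
L=B+\sum_ep_eR_e,\qquad B=\sum_{e:\,p_e=1}E_e+\sum_{j\in\Dd}\beta_jV_j .
\end{equation}

The decoder (Alg.~\ref{alg:decode}) is easiest to describe in \emph{whitened coordinates}. There each of $L,B,R_e$ is multiplied by $H^{-1/2}$ on both sides, $C$ becomes $CH^{-1/2}$, and $X^\star$ becomes $H^{1/2}X^\star$. Its subroutine (Alg.~\ref{alg:gauss}) treats $\R^{n\times k}$ as a Euclidean space and uses the function
\[
g(t)=\begin{cases}e^{t+1}&t\le-1,\\ 2+t&|t|\le1,\\ 4-e^{1-t}&t\ge1.\end{cases}
\]

\begin{algorithm}[ht]
\caption{The decoder, in whitened coordinates.}\label{alg:decode}
\begin{algorithmic}[1]
\Require The summary, $C$ and $F$
\State Set $Q=I+C^\T C$ and $Y_0=0\in\R^{n\times k}$
\For{$j=0,\dots,\ell$}
\State Take $\ell+1$ unused batches and replace each copy of $e$ by $R_eY_j/9$
\State Let $Z_j$ be the output of Alg.~\ref{alg:gauss} on these multisets, and draw a standard Gaussian $\Xi_j$
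\State $Y_{j+1}=Q^{-1}\big((I-B)Y_j-Z_j+C^\T(F/\sqrt2+\Xi_j)\big)$
\EndFor
\State Return $X=H^{-1/2}(Y_\ell+Y_{\ell+1})/\sqrt2$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Turning sampling noise into Gaussian noise.}\label{alg:gauss}
\begin{algorithmic}[1]
\Require $\ell+1$ multisets of vectors
\State Let $\hat\theta$ be one quarter of the sum of the first multiset, and draw $x\sim N(0,I)$
\For{each of the other $\ell$ multisets}
\State Keep each of its vectors $u$ independently with probability $g(\langle u,x-\hat\theta\rangle)/4$
\State Redraw $x$ from the density proportional to $e^{-\|x\|^2/2}\prod_{u\text{ kept}}g(\langle u,x-\hat\theta\rangle)$
\EndFor
\State Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\delta\in(0,1)$. Algorithm~\ref{alg:pass} can be run with a summary of $\Oo(n\sqrt k\,\ell^4)$ edges and $\Oo(n\sqrt k\,\ell^5)$ bits at all times. In the labeled model, for every $C$, the output of Algorithm~\ref{alg:decode} satisfies
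\[
\TV\big((F,X),(F,X^\star)\big)\le\delta .
\]
In particular, for $C=0$ the output is within $\delta$ of $k$ independent samples of $N(0,L^{-1})$.
\end{theorem}

The next theorem shows that the size is optimal, and that it is essential for the law of $X$ to include the randomness of the pass. It applies even to summaries computed offline.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. Suppose a randomized procedure maps each graph with $m\le n^2$ and $a_{\max}\le10^6n$ to a summary of $s$ bits.
\begin{enumerate}
\item[(a)] If the summary can be decoded into a matrix whose law is within $1/10$ of $k$ independent samples of the field, then $s=\Omega(n\min\{\sqrt k,n\})$.
\item[(b)] If the summary specifies a distribution on $\R^n$ that, with probability at least $9/10$, is within $10^{-4}$ of the field, then $s=\Omega(n^2)$.
\end{enumerate}
Both distances are in total variation.
\end{theorem}

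These bounds measure what is retained from the stream, and we allow real arithmetic in intermediate computations. Solving \eqref{eq:ridge} by conjugate gradients, with matrix entries recomputed on demand, takes polynomial time and $\Oo(1)$ reals per stored edge. The density in Alg.~\ref{alg:gauss} is explicit, smooth and strongly log-concave, so standard high-accuracy samplers apply \cite{DCWY}. Whitening can be replaced by products and linear solves with $H$. The decoder then needs an additional $\Oo(nk)$ reals, the size of its output. For $k=1$ the entire computation therefore fits in near-linear space. For large $k$ we do not know how to reduce the decoder's workspace to the size of the summary.

\section{Proof}

\textbf{Step 1 (conditioning on the pilot).}
The batches never influence the pilot. Once we condition on the coins $z_1,\dots,z_m$, all of $p_e$, $R_e$, $B$ and $H$ are fixed, and the multiplicities in the batches are independent Poisson variables. All the dependencies along the stream are dealt with in the following lemma.

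\begin{lemma}\label{lem:pilot}
With probability at least $1-5n^2e^{-\ell}$, the pilot has at most $2Kn\ell$ edges, $\sum_ep_e\le5Kn\ell$, and in whitened coordinates $\|I-L\|\le1/2$ and
\[
\max_e\|R_e\|_F\le\frac3K,\qquad
\sum_ep_eR_e^2\preceq\frac{23}KI,\qquad
\Big\|\sum_ep_eR_e\otimes R_e\Big\|\le\frac{12\ell}{K^2}.
\]
\end{lemma}

The last bound is where the regression matters. With $V_e$ in place of $R_e$ it would in general be of order $1/K$, and our argument would need $K$ of order $k$. From now on we fix a pilot for which the lemma holds, work in whitened coordinates, and put $A=I-L$.

\textbf{Step 2 (one noisy product).}
By \eqref{eq:identity}, $AY=(I-B)Y-\sum_ep_eR_eY$. The decoder cannot compute the last sum. The next two lemmas show that, for Gaussian $Y$, it can nevertheless produce that sum plus standard Gaussian noise.

\begin{lemma}\label{lem:query}
Let $Y\in\R^{n\times k}$ have independent $N(0,\Sigma)$ columns with $\Sigma\preceq4I$. With probability at least $1-(2m+nk)e^{-\ell}$,
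\[
\max_e\|R_eY\|_F^2\le\frac1\ell
\qquad\text{and}\qquad
\sum_ep_e\langle R_eY,U\rangle^2\le\|U\|_F^2\quad\text{for all }U\in\R^{n\times k}.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let vectors $u_e$ and rates $\lambda_e\ge0$ satisfy $\|u_e\|^2\le1/(4\ell)$ and $\sum_e\lambda_eu_eu_e^\T\preceq I/9$. Put $\theta=\sum_e\lambda_eu_e$ and $\lambda=\sum_e\lambda_e$. If each input multiset of Algorithm~\ref{alg:gauss} contains an independent $\mathrm{Poisson}(4\lambda_e)$ number of copies of each $u_e$, then the output is within $\sqrt{\lambda2^{-\ell}}$ of $N(\theta,I)$ in total variation.
\end{lemma}

When $Y$ satisfies the conclusion of Lemma~\ref{lem:query}, Lemma~\ref{lem:gauss} applies to the light edges with $u_e=R_eY/9$ and $\lambda_e=9p_e$. Then $\theta=\sum_ep_eR_eY$ and $\lambda\le45Kn\ell$.

\textbf{Step 3 (the \textit{ideal} decoder).}
The ideal decoder is Alg.~\ref{alg:decode} with $Z_j$ drawn exactly from $N(\sum_ep_eR_eY_j,I)$. We compute the law of its output.

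Given $F$, the columns of $X^\star$ are independent Gaussians with covariance $(Q-A)^{-1}$, and their means form the matrix $M=(Q-A)^{-1}C^\T F$. Let $T=Q^{-1}A$ and $\tilde A=Q^{-1/2}AQ^{-1/2}$. Both have norm at most $1/2$, because $Q\succeq I$. We have $Q^{-1}C^\T F=(I-T)M$, and the fresh noise in each column of $Y_{j+1}$ has covariance $Q^{-1}(I+C^\T C)Q^{-1}=Q^{-1}$. By induction,
\begin{equation}\label{eq:ideal}
Y_j=\frac{(I-T^j)M}{\sqrt2}+Q^{-1/2}G_j,\qquad G_0=0,\quad G_{j+1}=\tilde AG_j+\Xi_j',
\end{equation}
where the $\Xi'_j$ are standard Gaussian and independent of each other and of $F$.

The columns of $G_j$ have covariance $\sum_{i<j}\tilde A^{2i}\preceq\frac43I$. Those of $M=\E[X^\star\mid F]$ have covariance at most $(I-A)^{-1}\preceq2I$. Hence, averaging over $F$, the columns of $Y_j$ are i.i.d.\ centered Gaussians with covariance at most $(\frac94+\frac43)I\preceq4I$. So Lemma~\ref{lem:query} applies to every ideal iterate.

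Since $G_\ell+G_{\ell+1}=(I+\tilde A)G_\ell+\Xi'_\ell$, each column of $(G_\ell+G_{\ell+1})/\sqrt2$ has covariance
\[
\tfrac12\big[(I+\tilde A)^2(I-\tilde A^2)^{-1}(I-\tilde A^{2\ell})+I\big]
=(I-\tilde A)^{-1}\big[I-\tfrac12(I+\tilde A)\tilde A^{2\ell}\big].
\]
Moreover $Q^{-1/2}(I-\tilde A)^{-1}Q^{-1/2}=(Q-A)^{-1}$. Given $F$, the covariance of a column of $(Y_\ell+Y_{\ell+1})/\sqrt2$ therefore has eigenvalues $1-\eta_i$ relative to the posterior covariance, with $0\le\eta_i\le4^{-\ell}$. The mean is $M-\Delta$, where $\Delta=\frac12(T^\ell+T^{\ell+1})M$.

For $j\ge1$ we have $\|Q^{1/2}T^j\|\le\|Q^{-1/2}A\|\,\|T\|^{j-1}\le2^{-j}$. Also $Q-A\preceq\frac32Q$ and $\E\|M\|_F^2\le2nk$. The expected relative entropy from the ideal output to the posterior is thus
\[
\frac k2\sum_{i=1}^n\big(-\eta_i-\ln(1-\eta_i)\big)+\frac12\E\|(Q-A)^{1/2}\Delta\|_F^2
\le\frac{nk}2 16^{-\ell}+\frac{3nk}2 4^{-\ell}\le2nk4^{-\ell}.
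\]
By Pinsker's inequality, the ideal decoder has total variation error at most $\sqrt{nk}\,2^{-\ell}$.

\textbf{Step 4 (putting everything together).}
We first bound the size. The number of copies in all batches is Poisson with mean at most $N=180Kn\ell(\ell+1)^2$. It exceeds $2N$ with probability at most $(e/4)^N\le e^{-\ell}$. We stop the pass, and later return $X=0$, if the batches exceed $2N$ copies or the pilot exceeds $2Kn\ell$ edges. The summary then always has $\Oo(n\sqrt k\,\ell^4)$ edges, each described by $\Oo(\ell)$ bits.

The only real numbers in the summary are the $\beta_j$. A light edge has $\|V_e\|_e=\Tr(H_{e-1}^{-1}V_e)=1/K$, so comparing with $\alpha=0$ in \eqref{eq:ridge} gives
\begin{equation}\label{eq:small}
\|R_e\|_e\le1/K,\qquad\|\alpha_e\|\le1 .
\end{equation}
We round each increment of $\beta_j$ to a multiple of $2^{-\ell}$, so that $\beta_j$ takes $\Oo(\ell)$ bits. Since $\sum_{j\in\Dd}V_j\preceq H$, the whitened $B$ changes by at most $m2^{-\ell}$ in operator norm. Two standard Gaussians whose means are at distance $r$ are within $r/2$ in total variation, and $\E\|Y_j\|_F\le2\sqrt{nk}$ for the ideal iterates. Rounding therefore costs at most $m\sqrt{nk}\,2^{-\ell}$ per iteration.

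Each iteration uses new batches, so given the pilot and $F$, both decoders are Markov chains. Couple their transitions optimally for as long as their states agree. The probability that they ever disagree is at most the sum over $j$ of the distance between the two transition laws, averaged over the \emph{ideal} $Y_j$. Steps 2 and 3 bound each term. Adding all errors,
\begin{align*}
\TV\big((F,X),(F,X^\star)\big)\le{}&(5n^2+1)e^{-\ell}+\sqrt{nk}\,2^{-\ell}\\
&+(\ell+1)\Big((2m+nk)e^{-\ell}+\sqrt{45Kn\ell\,2^{-\ell}}+m\sqrt{nk}\,2^{-\ell}\Big).
\end{align*}
As $n\le m$, this is $\Oo(m^2k\ell^22^{-\ell/2})$, which is at most $\delta$ for large $c_0$. This proves Theorem~\ref{thm:main}, given the three lemmas.

\section{Proof of Lemma~\ref{lem:pilot} (bounding the residuals)}

Let $\bar L=L+H_0$, so that $L\preceq\bar L\preceq\frac98L$. In Steps 1--3 we multiply all matrices by the deterministic matrix $\bar L^{-1/2}$ on both sides. This makes $\bar L=I$ and changes neither $p_e$ nor $\alpha_e$. We write $\E_{e-1}$ for expectation given $z_1,\dots,z_{e-1}$. These coins determine $p_e$, $V_e$ and $R_e$.

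\textbf{Step 1 (freezing process).}
We use the matrix Freedman inequality.

\begin{proposition}[{\cite[Theorem~1.2]{T11}}]\label{prop:freedman}
Let $P_t$ be a martingale of symmetric $n\times n$ matrices with $P_0=0$. Suppose that, almost surely, its increments have norm at most $r$ and its predictable quadratic variation has norm at most $v$. Then
$\Pb(\exists t:\|P_t\|\ge\varepsilon)\le2n\exp\big(-\frac{\varepsilon^2/2}{v+r\varepsilon/3}\big)$.
\end{proposition}

Let $\chi_e$ be the indicator of $H_{e-1}\preceq2I$, and let $P_t=\sum_{e\le t}\chi_e(z_e-p_e)V_e$. Only light edges contribute. If $e$ is light and $\chi_e=1$, then $H_{e-1}^{-1}\succeq I/2$, and with \eqref{eq:small} this gives
\begin{equation}\label{eq:frozen}
\|V_e\|\le2/K,\qquad\|R_e\|_F\le2/K .
\end{equation}
The predictable quadratic variation is at most $\frac2K\sum_eE_e\preceq\frac2KI$. We apply Proposition~\ref{prop:freedman} with $r=v=2/K$ and $\varepsilon=1/8$. Since $K\ge300\ell$, with probability at least $1-2ne^{-\ell}$ we have $\|P_t\|<1/8$ for all $t$. Call this event $\mathcal G$.

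On $\mathcal G$, if $\chi_1=\dots=\chi_t=1$ then $H_t=H_0+\sum_{e\le t}E_e+P_t\preceq\frac98I$, so $\chi_{t+1}=1$. The process is therefore never frozen, and
\begin{equation}\label{eq:H}
\tfrac78\bar L\preceq H\preceq\tfrac98\bar L .
\end{equation}
Each pilot edge multiplies the determinant by $1+\Tr(H_{e-1}^{-1}V_e)\ge1+1/K\ge e^{1/(2K)}$. Computing in the original coordinates, $\det H/\det H_0\le(32n^2ma_{\max})^n\le e^{n\ell}$. Hence on $\mathcal G$ there are at most $2Kn\ell$ pilot edges.

\textbf{Step 2 (the dictionary residuals telescope).}
On the space of symmetric matrices define the operators
\[
\Nn_e(U)=K^{-2}H_{e-1}UH_{e-1},\qquad\Ss_e=\sum_{j\in\Dd,\,j<e}V_j\otimes V_j .
\]
Both are nondecreasing in $e$. For $\Nn_e$ this holds because $\Tr(UHUH)\le\Tr(UHUH')\le\Tr(UH'UH')$ whenever $0\preceq H\preceq H'$. This is why our pilot never drops an edge.

Since $K^2\|U\|_e^2=\langle U,\Nn_e^{-1}U\rangle$, the optimality condition of \eqref{eq:ridge} is $\alpha_{e,j}=\langle V_j,\Nn_e^{-1}R_e\rangle$. Thus $V_e=R_e+\Ss_e\Nn_e^{-1}R_e$, that is,
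\[
R_e=\Nn_e(\Nn_e+\Ss_e)^{-1}V_e .
\]
Consider the parallel sum \cite{AD}, $\Nn:\Ss=\Nn-\Nn(\Nn+\Ss)^{-1}\Nn$. Minimizing a quadratic shows that
\[
\langle U,(\Nn:\Ss)U\rangle=\min_{U'}\ \langle U-U',\Nn(U-U')\rangle+\langle U',\Ss U'\rangle .
\]
So $\Nn:\Ss$ is nondecreasing in both arguments, and it is at most each of them. For $e\in\Dd$, the Sherman--Morrison formula gives
\[
(\Nn_e:\Ss_{e+1})-(\Nn_e:\Ss_e)
=\frac{R_e\otimes R_e}{1+\langle V_e,(\Nn_e+\Ss_e)^{-1}V_e\rangle}\succeq\frac12R_e\otimes R_e,
\]
because $\langle V_e,\Nn_e^{-1}V_e\rangle=1$. For $e\notin\Dd$ the left side is zero. Replacing $\Nn_e$ by $\Nn_{e+1}$ can only increase the parallel sum, so summing over $e$ yields
\begin{equation}\label{eq:telescope}
\sum_{e\in\Dd}R_e\otimes R_e\preceq2\,(\Nn_{m+1}:\Ss_{m+1}).
\end{equation}

We use both upper bounds on the parallel sum. The bound by $\Nn_{m+1}$ gives, on $\mathcal G$,
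\begin{equation}\label{eq:dict1}
\Big\|\sum_{e\in\Dd}R_e\otimes R_e\Big\|\le\frac8{K^2}.
\end{equation}
The bound by $\Ss_{m+1}$, tested on $U=(xy^\T+yx^\T)/2$, gives $\sum_{\Dd}(x^\T R_ey)^2\le2\sum_{\Dd}(x^\T V_ey)^2$. Summing over $y$ in an orthonormal basis and using \eqref{eq:frozen}, we get on $\mathcal G$
\begin{equation}\label{eq:dict2}
\sum_{e\in\Dd}R_e^2\preceq2\sum_{e\in\Dd}V_e^2\preceq\frac4KH\preceq\frac8KI .
\end{equation}

\textbf{Step 3 (from the dictionary to all edges).}
We use the following consequence of Lieb's concavity theorem.

\begin{proposition}[\cite{T11}]\label{prop:lieb}
For a fixed symmetric matrix $P$ and a bounded random symmetric matrix $J$,
$\E\Tr\exp(P+J)\le\Tr\exp(P+\log\E e^J)$.
\end{proposition}

Let $J_e$ be adapted $d\times d$ matrices with $0\preceq J_e\preceq rI$. Since $e^{-t}\le1-t/2$ on $[0,1]$ and the logarithm is operator monotone, $\log\E_{e-1}e^{-J_e/r}\preceq-\E_{e-1}J_e/(2r)$. By Proposition~\ref{prop:lieb}, the process $\Tr\exp\big(r^{-1}\sum_{e\le t}(\frac12\E_{e-1}J_e-J_e)\big)$ is a supermartingale starting at $d$. Markov's inequality shows that, with probability at least $1-de^{-\ell}$,
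\begin{equation}\label{eq:compensator}
\sum_e\E_{e-1}J_e\preceq2\sum_eJ_e+2r\ell I .
\end{equation}

We apply \eqref{eq:compensator} to $z_e$ with $r=1$, and to $\chi_ez_eR_e^2$ and $\chi_ez_eR_e\otimes R_e$ with $r=4/K^2$, which is allowed by \eqref{eq:frozen}. The dimensions are $1$, $n$ and at most $n^2$. The three inequalities and $\mathcal G$ hold together with probability at least $1-5n^2e^{-\ell}$. In that case Step 1, \eqref{eq:dict2} and \eqref{eq:dict1} give, for $\ell\ge16$,
\[
\sum_ep_e\le5Kn\ell,\qquad
\sum_ep_eR_e^2\preceq\frac{17}KI,\qquad
\Big\|\sum_ep_eR_e\otimes R_e\Big\|\le\frac{16+8\ell}{K^2}\le\frac{9\ell}{K^2}.
\]

\textbf{Step 4 (change of coordinates).}
By \eqref{eq:H} and $L\preceq\bar L\preceq\frac98L$, the eigenvalues of $H^{-1/2}LH^{-1/2}$ lie in $[\frac{64}{81},\frac87]$. This gives $\|I-L\|\le1/2$ in whitened coordinates. Passing to those coordinates maps $R_e$ to $\Gamma R_e\Gamma^\T$, where $\Gamma=H^{-1/2}\bar L^{1/2}$ and $\|\Gamma\|^2\le8/7$. The bound \eqref{eq:frozen} on $\|R_e\|_F$ grows by a factor of at most $8/7$, and the two quadratic bounds by at most $(8/7)^2$. The resulting constants are below $3$, $23$ and $12$. \qed

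\section{Proof of Lemma~\ref{lem:query} (residuals applied to a Gaussian matrix)}

\textbf{Step 1 (individual terms).}
Write $Y=\Sigma^{1/2}\Xi$ with $\Xi$ standard Gaussian. By Lemma~\ref{lem:pilot}, $\|R_eY\|_F$ is a $(6/K)$-Lipschitz function of $\Xi$ with mean at most $6\sqrt k/K$. By Gaussian concentration and a union bound, with probability at least $1-me^{-\ell}$ all edges satisfy
\[
\|R_eY\|_F\le\frac6K\big(\sqrt k+\sqrt{2\ell}\big)\le\ell^{-1/2}.
\]

\textbf{Step 2 (concentration inequality).}

\begin{proposition}[{\cite[Theorem~4.1.1]{T15}}]\label{prop:series}
Let $Z$ be a $d_1\times d_2$ matrix that depends linearly on a standard Gaussian vector. If $\|\E ZZ^\T\|\le v$ and $\|\E Z^\T Z\|\le v$, then $\Pb(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$.
\end{proposition}

Let $Z$ be the $nk\times m$ matrix with columns $\sqrt{p_e}\operatorname{vec}(R_eY)$. The second claim of the lemma says that $\|Z\|\le1$. The columns of $Y$ are independent and centered, so $\E ZZ^\T$ is block diagonal, with $k$ blocks equal to
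\[
\sum_ep_eR_e\Sigma R_e\preceq\frac{92}KI .
\]
For a unit vector $c\in\R^m$, the last bound of Lemma~\ref{lem:pilot} gives
\[
\E\|Zc\|^2=\E\Big\|\sum_ec_e\sqrt{p_e}R_eY\Big\|_F^2
\le4k\Big\|\sum_ec_e\sqrt{p_e}R_e\Big\|_F^2\le\frac{48k\ell}{K^2}.
\]
With $K=300\ell\sqrt k$, both bounds are at most $1/(2\ell)$. Proposition~\ref{prop:series} gives $\Pb(\|Z\|\ge1)\le(nk+m)e^{-\ell}$. \qed

\section{Proof of Lemma~\ref{lem:gauss} (Gaussian noise from Poisson batches)}

\textbf{Step 1 (the stationary law).}
The function $g$ is continuously differentiable and log-concave. It satisfies $0<g<4$ and $0<g'\le\min\{1,g\}$, and $|g''|\le1$ almost everywhere. Condition on $\hat\theta$, put $g_e(x)=g(\langle u_e,x-\hat\theta\rangle)$, and define
\[
\mu(dx)\propto\exp\Big(-\frac{\|x\|^2}2+\sum_e\lambda_eg_e(x)\Big)dx .
\]
Since $g''\le1$ and $\sum_e\lambda_eu_eu_e^\T\preceq I/9$, this measure is $\frac89$-strongly log-concave. The same hypothesis gives, for all real $c_e$,
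\begin{equation}\label{eq:cs}
\Big\|\sum_e\lambda_ec_eu_e\Big\|^2\le\frac19\sum_e\lambda_ec_e^2 .
\end{equation}
We use the logarithmic Sobolev and Talagrand inequalities.

\begin{proposition}[Bakry--\'Emery, Otto--Villani; see \cite{BGL}]\label{prop:lsi}
If $\pi$ is $\rho$-strongly log-concave, then for every probability measure $\nu$ there is a coupling $(x,x')$ of $\nu$ and $\pi$ with $\E\|x-x'\|^2\le\frac2\rho\KL(\nu\|\pi)$. If $d\nu/d\pi$ is positive and continuously differentiable, then also $\KL(\nu\|\pi)\le\frac1{2\rho}\E_\nu\|\nabla\log(d\nu/d\pi)\|^2$.
\end{proposition}

\textbf{Step 2 (the stationary law is close to the target).}
Let $x\sim N(\theta,I)$ be independent of $\hat\theta$, and fix an index $f$. For $t=\pm2\ell$, the numbers $s_e=-t\langle u_f,u_e\rangle/4$ lie in $[-1,1]$, where $e^s-1-s\le s^2$. The Gaussian and Poisson moment generating functions give
\[
\log\E e^{t\langle u_f,x-\hat\theta\rangle}
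=\frac{t^2\|u_f\|^2}2+\sum_e4\lambda_e(e^{s_e}-1-s_e)
\le\Big(\frac12+\frac1{36}\Big)t^2\|u_f\|^2\le\ell .
\]
Hence $\Pb(|\langle u_f,x-\hat\theta\rangle|>1)\le2e^{-\ell}$.

The gradient of the log-density of $N(\theta,I)$ with respect to $\mu$ is $\sum_e\lambda_e\big(1-g'(\langle u_e,x-\hat\theta\rangle)\big)u_e$. The factor $1-g'$ lies in $[0,1]$ and vanishes on $[-1,1]$. For $N(0,I)$ the gradient has the same form, with $-g'$ in place of $1-g'$. Proposition~\ref{prop:lsi} and \eqref{eq:cs} therefore give
\begin{equation}\label{eq:ends}
\E_{\hat\theta}\KL\big(N(\theta,I)\|\mu\big)\le\frac{\lambda e^{-\ell}}8,
\qquad
\KL\big(N(0,I)\|\mu\big)\le\frac\lambda{16}.
\end{equation}

\textbf{Step 3 (one round in continuous time).}
Condition on $\hat\theta$ again. Suppose a round of Alg.~\ref{alg:gauss} starts from $x\sim\nu$, with $\KL(\nu\|\mu)<\infty$. Given $x$, let $S_e(t)$, $0\le t\le1$, be independent Poisson processes of rates $\lambda_eg_e(x)$. The numbers of kept copies have the law of $(S_e(1))_e$. Let $P_\nu$ be the law of the path $S$, and let $\nu_t$ be the conditional law of $x$ given the path up to time $t$.

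Relative to independent Poisson processes of rates $\lambda_e$, the path up to time $t$ has density
\[
f_t^\nu=\int\prod_eg_e(x)^{S_e(t)}\,e^{t\lambda_e(1-g_e(x))}\,\nu(dx),
\]
and $\nu_t$ is the integrand, normalized. In particular,
\[
\mu_t(dx)\propto\exp\Big(-\frac{\|x\|^2}2+(1-t)\sum_e\lambda_eg_e(x)\Big)\prod_eg_e(x)^{S_e(t)}\,dx .
\]
As $g$ is log-concave, $\mu_t$ is $\frac89$-strongly log-concave for every path and every $t$. At $t=1$ the sum over all indices disappears, and $\mu_1$ is exactly the density from which the algorithm redraws $x$. So a round preserves $\mu$. By data processing, the law $\nu'$ after the round satisfies $\KL(\nu'\|\mu)\le\KL(P_\nu\|P_\mu)$.

Write $\nu_t(g_e)$ for the mean of $g_e$ under $\nu_t$. An arrival of $S_e$ multiplies $f^\nu_t$ by $\nu_{t-}(g_e)$. Between arrivals, $\frac d{dt}\log f_t^\nu=\sum_e\lambda_e(1-\nu_t(g_e))$. Under $P_\nu$, arrivals of $S_e$ have intensity $\lambda_e\nu_{t-}(g_e)$. Taking the expectation of $\log(f_1^\nu/f_1^\mu)$ gives
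\begin{equation}\label{eq:girsanov}
\KL(P_\nu\|P_\mu)=\E_{P_\nu}\int_0^1\sum_e\lambda_e\,\psi\big(\nu_t(g_e),\mu_t(g_e)\big)\,dt,
\qquad\psi(a,b)=a\log\frac ab-a+b .
\end{equation}
The negative part of the jump term is integrable, since $a\log(a/b)\ge a-b\ge-4$.

\textbf{Step 4 (entropy contraction).}
For $a,b\in(0,4]$, Taylor's theorem applied to the exponential gives $\psi(a,b)\le2(\log a-\log b)^2$. The function $\psi$ is jointly convex, and $\log g$ is $1$-Lipschitz. Taking the coupling of $\nu_t$ and $\mu_t$ from Proposition~\ref{prop:lsi},
\[
\sum_e\lambda_e\psi\big(\nu_t(g_e),\mu_t(g_e)\big)
\le2\,\E\sum_e\lambda_e\langle u_e,x-x'\rangle^2
\le\frac29\E\|x-x'\|^2\le\frac12\KL(\nu_t\|\mu_t).
\]
The chain rule gives $\E_{P_\nu}\KL(\nu_t\|\mu_t)\le\KL(\nu\|\mu)$ for each $t$. Substituting in \eqref{eq:girsanov},
\[
\KL(\nu'\|\mu)\le\tfrac12\KL(\nu\|\mu).
\]
By \eqref{eq:ends}, after $\ell$ rounds the relative entropy to $\mu$ is at most $\lambda2^{-\ell}/16$. We apply Pinsker's inequality to this bound and to the first bound in \eqref{eq:ends}, and average over $\hat\theta$. The distance from the output to $N(\theta,I)$ is at most
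\[
\sqrt{\lambda2^{-\ell}/32}+\sqrt{\lambda e^{-\ell}/16}\le\sqrt{\lambda2^{-\ell}} .
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower} (space lower bounds)}

\textbf{Step 1 (the hard graphs).}
We encode $r$ independent fair bits in the graph. If they can be estimated from the summary with average error probability at most $0.14$, then Fano's inequality gives $s\ge(1-h(0.14))r\ge0.4r$, where $h$ is the binary entropy.

For $2\le D\le n$, form $\lfloor n/D\rfloor$ disjoint groups of $D$ vertices in $\{1,\dots,n\}$. Each pair inside a group carries one bit, and is joined by a unit edge if the bit is one. Then join each vertex of $\{1,\dots,n\}$ to vertex $0$, with the positive integer weight that makes its weighted degree equal to $D$. This encodes $r=\lfloor n/D\rfloor\binom D2\ge nD/8$ bits. The matrix $L$ is block diagonal, its diagonal entries equal $D$, and its off-diagonal entries within groups are the negated bits.

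\textbf{Step 2 (part (a)).}

\begin{proposition}[\cite{vR}]\label{prop:wishart}
Let $x_1,\dots,x_k$ be independent $N(0,\Psi^{-1})$ vectors in $\R^D$, with $k>D+3$. Then $\hat\Psi=(k-D-1)(\sum_ix_ix_i^\T)^{-1}$ has mean $\Psi$, and
\[
\operatorname{Var}\hat\Psi_{uv}=\frac{(k-D+1)\Psi_{uv}^2+(k-D-1)\Psi_{uu}\Psi_{vv}}{(k-D)(k-D-3)} .
\]
\end{proposition}

For $k\ge1600$ take $D=\min\{n,\lfloor\sqrt k/20\rfloor\}$, and apply this estimator to each group. With exact samples, each entry has variance at most $2D^2/(k-D-3)\le4D^2/k\le1/100$. By Chebyshev's inequality, rounding recovers each bit with error probability at most $0.04$. With the decoded samples the error probability is at most $0.14$. Hence $s\ge nD/20=\Omega(n\min\{\sqrt k,n\})$.

For $k<1600$ it suffices to prove $s=\Omega(n)$. Use a star centered at $0$ in which each weight is $1$ or $10^6$ according to a fair bit. Given one exact sample $x$, testing whether $|x_v|>0.01$ recovers the bit of $v$ with error probability at most $0.01$. The same argument gives $s\ge0.4n$.

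\textbf{Step 3 (part (b)).}

\begin{proposition}[{\cite[Theorem~1.1]{DMR}}]\label{prop:dmr}
For positive definite $L$ and $L'$,
\[
\TV\big(N(0,L^{-1}),N(0,L'^{-1})\big)\ge\tfrac1{100}\min\big\{1,\|L^{-1/2}(L'-L)L^{-1/2}\|_F\big\}.
\]
\end{proposition}

Take $D=n$, so that $L\preceq2nI$. If two graphs of the family differ in $q$ bits, the Frobenius norm above is at least $\sqrt{2q}/(2n)$. Given the summary, choose a graph of the family whose field is closest to the specified distribution. With probability at least $9/10$, its field is within $2\cdot10^{-4}$ of the true one. Proposition~\ref{prop:dmr} then gives $q\le8\cdot10^{-4}n^2\le0.004\binom n2$. The average error probability is below $0.14$, and so $s\ge0.4\binom n2$. \qed

\end{document}
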